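\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Square-Root Law for Storage Reserves Dispatched Without Foresight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Storage reserves are easiest to size as if the whole path of forecast errors were known, but they are dispatched one period at a time. We determine, up to an absolute constant, the worst-case energy needed to replace this foresight when little extra power is available. The setting is a single bus with any number of lossless units, each with its own constant, symmetric limits on power and energy. For $0<\eps\le1$, multiply every power limit by $1+\eps$ and every energy headroom by $C/\sqrt\eps$. We prove that one causal policy then serves every imbalance path that the original fleet could serve with perfect foresight. The constant $C$ depends neither on the fleet nor on the horizon. Conversely, every energy factor below $1/(11\sqrt\eps)$ fails for some fleet, even if a fixed look-ahead is allowed. It follows that, for linear capacity prices and any error law, a design that meets a joint chance constraint with foresight can be made to meet it causally at a relative extra cost $O(\beta^{2/3})$, where $\beta>0$ is the share of energy in its cost. The policy is obtained by duality, and no efficient algorithm is claimed.
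\end{abstract}

\begin{IEEEkeywords}
Energy storage, reserve scheduling, recourse, joint chance constraints, price of causality, resource augmentation.
\end{IEEEkeywords}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\U(\bm P,\bm E)$}]
\item[$e_t$] Imbalance in period $t$.
\item[$x_i(t)$] Deviation of unit $i$ from its scheduled state of charge.
\item[$P_i,E_i$] Power limit and energy headroom of unit $i$.
\item[$\U(\bm P,\bm E)$] Imbalance paths that can be served with foresight.
\item[$\eps,K$] Power margin and energy factor.
\item[$f,g_i$] Dual prices of the imbalance and of the energy in unit $i$.
\item[$\tilde f,\tilde g_i$] Their lifts, which may depend on the future.
\item[$V,\TV$] Mean variation and expected total variation.
\item[$k$] Resolution of the construction, of order $\eps^{-1/2}$.
\item[$C,c$] Positive absolute constants, which may change from line to line.
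\end{IEEEdescription}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{R}{eserves} held in storage must absorb forecast errors as they accumulate. Nikseresht~\cite{source} showed that long memory makes this accumulation faster than the square root of the horizon, and scheduled one storage plant and a thermal fleet with an affine policy and individual chance constraints. Joint constraints and recourse were left for future work. The same paper argues that the thermal time constants of buildings differ by orders of magnitude. Together, these points raise a question for reserves built from units of widely different durations. Whether a fleet can serve a \emph{known} error path is decided by a linear program. How much larger must the fleet be to serve all such paths when errors are revealed one at a time? Three lines of work bear on this question.

\textit{Dispatch of heterogeneous storage.} When units only discharge, a greedy causal rule does as well as foresight~\cite{evans}. With recharging, causal rules are known to be optimal under additional conditions and to work well in case studies~\cite{zachary20,zachary21}. A lossless causal rule need not exist when units have availability windows~\cite{angeli}, and recent realizability guarantees for aggregated batteries assume a common ratio of power to energy~\cite{elsaadany}.

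\textit{The price of causality.} The closest work is that of Li \emph{et al.}~\cite{li}, who defined this price as the ratio of causal to clairvoyant procurement cost. They computed it exactly for battery fleets whose total capacity is at most two periods of total power. That condition excludes long-duration storage.

\textit{Resource augmentation.} Trading extra speed for clairvoyance is a classical idea in scheduling~\cite{kp}. In the variable-processor cup game, a related problem with $n$ identical buffers, a speed margin $\eps$ lowers the optimal backlog from order $n$ to $O(\eps^{-1}\log n)$~\cite{cups}. In analysis, $K$-divisibility~\cite{bk} splits a function into parts with prescribed amplitudes and slopes, at the loss of a constant factor in both.

None of these results says whether an arbitrarily small power margin makes the required energy factor independent of the fleet, or how the two resources trade against each other. This paper answers both questions for lossless fleets with constant, symmetric limits on a single bus, and makes the following contributions.

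\begin{enumerate}
\item \textit{A bound for every fleet.} A power margin $\eps$ and an energy factor $C/\sqrt\eps$ replace perfect foresight, whatever the number of units, their durations and the horizon.
\item \textit{A matching lower bound.} Explicit fleets defeat every energy factor below $1/(11\sqrt\eps)$, also for policies with a fixed look-ahead.
\item \textit{Joint constraints with recourse.} With linear capacity prices, replacing foresight raises the cost of a design by a fraction $O(\beta^{2/3})$, where $\beta$ is the cost share of energy. This holds under every error law. The exponent is sharp when all paths feasible with foresight must be served.
\end{enumerate}

Section~\ref{sec:setting} defines the model and Section~\ref{sec:law} states the main theorem. Sections~\ref{sec:upper} and~\ref{sec:lower} develop its two halves, Section~\ref{sec:reserves} applies it to reserves and Section~\ref{sec:conclusion} concludes. All proofs are written out in the supplementary material.

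\section{Problem Setting}\label{sec:setting}
A \emph{fleet} $(\bm P,\bm E)$ consists of finitely many units with power limits $P_i\in(0,\infty)$ and energy headrooms $E_i\in(0,\infty]$. A thermal unit has $E_i=\infty$. A \emph{signal} is a real sequence $e=(e_t)_{t\ge1}$, and a finite horizon is represented by appending zeros.

\begin{assumption}[Units]\label{as:units}
The units are lossless, share one bus and start in the middle of their energy range. A \emph{dispatch} of $e$ is a family $x_i(t)$ with $x_i(0)=0$ whose increments $u_i(t)=x_i(t)-x_i(t-1)$ satisfy
\begin{equation}
\sum_iu_i(t)=e_t,\qquad|u_i(t)|\le P_i,\qquad|x_i(t)|\le E_i\qquad\text{for all }i\text{ and }t\ge1.\label{eq:dispatch}
\end{equation}
\end{assumption}

\begin{assumption}[Information]\label{as:info}
A \emph{policy} chooses $\bm x(t)$ as a Borel function of $e_1,\dots,e_t$. With look-ahead $w$, it may also use $e_{t+1},\dots,e_{t+w}$. Unless stated otherwise, $w=0$.
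\end{assumption}

Let $\U(\bm P,\bm E)$ be the set of signals that have a dispatch. A policy \emph{serves} a signal on a fleet if its output satisfies \eqref{eq:dispatch} with the limits of that fleet. One unit may charge from another, so foresight can be used to prepare the fleet.

\begin{example}[Preparing for a peak]
Take a thermal unit with $P_1=1$ and a store with $P_2=2$ and $E_2=1$. The signal $(0,3)$ has a dispatch that first empties the store, and $(0,-3)$ has one that first fills it. A policy cannot tell the two apart in period 1, so with these power limits it needs a headroom of 2.
\end{example}

\section{The Square-Root Law}\label{sec:law}
In a larger fleet, each unit may have to be prepared against many others. The next result gives the worst-case effect.

\begin{theorem}[Square-root law]\label{thm:main}
Under Assumptions~\ref{as:units} and~\ref{as:info}, there is an absolute constant $C$ such that the following hold for $0<\eps\le1$.

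(i) For every fleet, one policy serves all signals of $\U(\bm P,\bm E)$ on the fleet $\big((1+\eps)\bm P,\,C\eps^{-1/2}\bm E\big)$.

(ii) For every $K\in(0,\eps^{-1/2}/11)$ and every integer $w\ge0$, there is a fleet of at most $1+\eps^{-1/2}$ units for which no policy with look-ahead $w$ serves all signals of $\U(\bm P,\bm E)$ on $\big((1+\eps)\bm P,\,K\bm E\big)$.
\end{theorem}

Thus, for large $K$, the power margin that an energy factor $K$ requires in the worst case has order $K^{-2}$. Without a margin, no factor works for all fleets. The exponent has a geometric origin. A unit with $K$ times its headroom can afford to keep track of about $K$ price levels of the other units, and a planar convex body is approximated to order $K^{-2}$ by a polygon with $K$ sides~\cite{dudley}. The difficulty is that all prices move, and each unit can rely only on levels that move more slowly than its own.

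\section{Causal Dispatch With a Small Power Margin}\label{sec:upper}
\subsection{From Arbitrary Fleets to Graded Fleets}
Fix an integer $k\ge2$. A fleet with finite limits and units $1,\dots,n$ is \emph{graded} if, with $p_i=P_1+\dots+P_i$,
\begin{equation}
E_{i+1}\le E_i/2,\qquad p_{i+1}\ge(1+k^{-2})p_i\qquad(1\le i<n).\label{eq:graded}
\end{equation}

\begin{lemma}[Grading]\label{lem:grade}
For every fleet with finite limits there are a graded fleet $(\bm P',\bm E')$ with $\U(\bm P,\bm E)\subset\U(\bm P',\bm E')$ and shares $b_{ij}\ge0$ such that
\[
\sum_ib_{ij}=1,\qquad\sum_jb_{ij}P'_j\le(1+k^{-2})P_i,\qquad\sum_jb_{ij}E'_j\le4E_i .
\]
\end{lemma}

A causal dispatch $\bm x'$ of the graded fleet therefore gives one of the real fleet through $x_i=\sum_jb_{ij}x'_j$. The proof combines the geometric cutting used for $K$-divisibility~\cite{bk} with the separation argument behind Blackwell's comparison of experiments~\cite{blackwell}.

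\subsection{Prices and Their Lifts}
Consider a finite probability space whose points have positive probability, with a filtration $(\mathcal F_t)_{1\le t\le T}$ and conditional expectations $\E_t$. Every process is set to zero at time $T+1$, and $|\cdot|$ is the Euclidean norm. A \emph{lift} of an adapted process $h$ is a process $\tilde h$, not necessarily adapted, with $\E_t\tilde h(t)=h(t)$. Put
\[
V(h)=\E\sum_{t=1}^T|h(t)-\E_th(t+1)|,\qquad\TV(\tilde h)=\E\sum_{t=1}^T|\tilde h(t)-\tilde h(t+1)| .
\]
The first quantity is the mean variation of a quasimartingale~\cite{rao}. It is the profit that a store of unit headroom and unlimited power earns causally at price $h$. The second is its profit with foresight at price $\tilde h$. The differences $\tilde h-h$ are nonanticipativity multipliers in the sense of~\cite{rw}.

\begin{proposition}[Simultaneous lifting]\label{prop:lift}
For a graded fleet and any adapted real processes $f,g_1,\dots,g_n$, there are lifts such that
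\begin{align}
\sum_iP_i\,\E_t|\tilde f(t)-\tilde g_i(t)|&\le(1+Ck^{-2})\sum_iP_i|f(t)-g_i(t)|\quad\text{for all }t,\label{eq:power}\\
\sum_iE_i\TV(\tilde g_i)&\le Ck\sum_iE_iV(g_i).\label{eq:energy}
\end{align}
\end{proposition}

Theorem~\ref{thm:main}(i) follows by duality. Prices certifying that the enlarged fleet fails causally would lift to prices certifying that the original fleet fails with foresight.

Proposition~\ref{prop:lift} rests on three lemmas. The first preserves distances exactly within small groups of prices. Call finite sets $\A_1,\dots,\A_J$ of labeled adapted real processes \emph{bags} if the sets containing any one process have consecutive indices.

\begin{lemma}[Order-preserving lifts]\label{lem:bags}
There are lifts such that $\E_t|\tilde h(t)-\tilde h'(t)|=|h(t)-h'(t)|$ whenever $h$ and $h'$ share a bag, and
\[
\TV(\tilde h)\le4\sum_{l\le j}|\A_l|\sum_{h'\in\A_l}V(h')\qquad\text{for }h\in\A_j .
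\]
\end{lemma}

\subsection{Summaries of the Earlier Prices}
Bound \eqref{eq:energy} allows only $O(k)$ processes per bag. The prices of earlier units must therefore be replaced by a short list of levels through which they can still be connected to $f$ almost without detour. The length of a finite sequence of reals is the sum of the absolute differences of consecutive terms, and a map $S$ is homogeneous if $S(\lambda z)=\lambda S(z)$ for $\lambda\ge0$.

\begin{lemma}[Streaming summaries]\label{lem:stream}
Let $w_1,\dots,w_m>0$ each be at least $k^{-7}\sum_iw_i$. There are $N\le Ck$ and homogeneous maps $S_j:\{z\in\R^j:z_1=0\}\to\R^N$, $1\le j\le m$, with the following properties. Each $S_j(z)$ has a zero entry, and its entries have modulus at most $2|z|$. For $z\in\R^m$ with $z_1=0$ and $y\in\R$, let $\ell_i$ be the least length of a sequence $z_i,y_i,\dots,y_m,y$ in which $y_j$ is an entry of $S_j(z_1,\dots,z_j)$. Then
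\[
\sum_iw_i\ell_i\le(1+Ck^{-2})\sum_iw_i|z_i-y| .
\]
\end{lemma}

The construction adapts the dyadic q-digest of~\cite{qdigest}, with widths and capacities chosen so that no logarithm appears. A summary of the same size for planar convex hulls is given in~\cite{ay}.

\subsection{Freezing the Input of a Summary}
The maps $S_j$ are discontinuous, so applying them to moving prices could produce a large mean variation. For an adapted vector process $Y$, define
\[
W(Y)=\E\sum_{t=1}^T\sup_F\big|F(Y(t))-\E_tF(Y(t+1))\big|,
\]
where $F$ ranges over all homogeneous real functions with $|F(y)|\le|y|$. Then $V(F(Y))\le W(Y)$ for each such $F$.

\begin{lemma}[Freezing]\label{lem:freeze}
Let $0<\gamma<1$ and let $Y$ and $G$ be adapted vector processes. There is an adapted process $Y'$ with the dimension of $(Y,G)$ such that
(a) at each time and outcome, the first block of $Y'$ equals $Y$ or $0$, and coordinates that vanish identically in $(Y,G)$ also vanish in $Y'$;
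(b) $|Y'-(Y,G)|\le3\gamma|(Y,G)|$;
(c) $W(Y')\le7\gamma^{-5}[W(Y)+V(G)]$.
\end{lemma}

We use $\gamma=k^{-23}$, so the loss in (c) is polynomial in $k$. Because headrooms halve along a graded fleet, this loss is absorbed by delaying each summary by $O(\log k)$ units.

\section{Fleets That Need the Headroom}\label{sec:lower}
The lower bound uses one small, fast store and $n$ units of equal power with widely separated durations.

\begin{proposition}[Hard fleets]\label{prop:hard}
Let $K>0$, $\eps>0$ and the integer $n$ satisfy $n>4K$ and $4\eps n(n+1)<1$. For sufficiently large integers $H$ and $M$, consider the fleet
\[
(P_0,E_0)=(4,2),\qquad(P_i,E_i)=(1,4M^iH)\quad(1\le i\le n).
\]
No policy serves all signals of $\U(\bm P,\bm E)$ on $((1+\eps)\bm P,K\bm E)$, even if the power limit of unit $0$ is removed.
\end{proposition}

The signal walks over $n+1$ levels, and the state of unit $0$ decides each step. With foresight, unit $0$ is always prepared for the next step. A policy whose headroom is small compared with $n$ instead loses a constant amount per step in a weighted sum of the stored energies, and the margin recovers only $O(\eps n^2)$. Correction phases on $n$ time scales keep the signal feasible without letting the policy erase the loss.

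\section{Reserves With Joint Constraints and Recourse}\label{sec:reserves}
Let the cost of a fleet be $\sum_i(\pi^P_iP_i+\pi^E_iE_i)$ with nonnegative prices, where the energy term is omitted for thermal units.

\begin{theorem}[Value of foresight]\label{thm:cost}
Let $(\bm P,\bm E)$ have cost $J>0$, of which a share $\beta\in(0,1]$ is paid for energy.

(i) The limits of its units can be enlarged, at a total cost of at most $(1+C\beta^{2/3})J$, so that one policy serves all of $\U(\bm P,\bm E)$. For every law of $e$, this policy meets all constraints in all periods with probability at least $\Prob\{e\in\U(\bm P,\bm E)\}$.

(ii) There are fleets and prices with arbitrarily small $\beta>0$ for which any choice of limits that lets one policy serve all of $\U(\bm P,\bm E)$ costs at least $(1+c\beta^{2/3})J$.
\end{theorem}

Part (i) is Theorem~\ref{thm:main}(i) with $\eps=\beta^{2/3}$, and part (ii) follows from Proposition~\ref{prop:hard} by separation. To apply the result at a joint risk level $\alpha$, consider
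\begin{equation}
\min_{\bm P,\bm E}\ \sum_i(\pi^P_iP_i+\pi^E_iE_i)\qquad\text{s.t.}\qquad\Prob\{e\in\U(\bm P,\bm E)\}\ge1-\alpha.\label{eq:clair}
\end{equation}
This problem has no policy variable. Its value is a lower bound for the multistage problem with the same joint constraint and unrestricted causal recourse. By part (i), the bound is accurate to the factor $1+C\beta^{2/3}$ whenever \eqref{eq:clair} has a solution with energy share $\beta>0$. On a finite horizon the constraints \eqref{eq:dispatch} are jointly convex in the signal, the dispatch and the limits. Hence Pr\'ekopa's theorem~\cite{prekopa} makes \eqref{eq:clair} a convex problem for log-concave laws, including the Gaussian long-memory laws of~\cite{source}.

\section{Conclusion}\label{sec:conclusion}
For lossless fleets with constant, symmetric limits on one bus, a power margin $\eps$ and an energy factor of order $\eps^{-1/2}$ replace perfect foresight, and no smaller order works for all fleets. Sizing with foresight therefore approximates sizing with causal recourse, uniformly in the number of units, the horizon and the memory of the errors.

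The law concerns the worst case, and the hard fleets have durations that span a range exponential in their size. The constant in the upper bound has not been optimized, and the policy comes from linear programs on scenario trees of exponential size. An efficient policy with the same guarantee, the sharp constant, and the effects of leakage, conversion losses and network limits are not addressed here.

\section*{Supplementary Material}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S-\Roman{section}}

\section{Proofs}
The results are proved in the order in which they depend on each other. We use one elementary estimate twice. Let $X$ be adapted, let $\phi\ge0$ be convex and 1-Lipschitz with $\phi(0)=0$, and put $a_t=\E_t\phi(X(t+1))-\phi(X(t))$. Jensen's inequality gives $a_t^-\le|X(t)-\E_tX(t+1)|$, and $\E\sum_ta_t=-\E\phi(X(1))\le0$. Therefore
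\begin{equation}
\E\sum_ta_t^+\le V(X),\qquad V(\phi(X))\le2V(X).\label{eq:jensen}
\end{equation}

\subsection{Lemma~\ref{lem:grade} (Grading)}
Lay the units along a power axis in decreasing order of $E_i/P_i$, and spread the energy of each unit uniformly over its interval of length $P_i$. Let $\mathcal E(p)$ be the energy to the right of $p$. This function is continuous and nonincreasing, and for $h>0$,
\begin{equation}
\sum_i\min(hP_i,E_i)=\min_{p\ge0}\,[hp+\mathcal E(p)].\label{eq:legendre}
\end{equation}
Put $\rho=1+k^{-2}$ and $p_0=0$. While $\mathcal E(p_{j-1})>0$, let $p_j$ be the least $p\ge\rho p_{j-1}$ with $\mathcal E(p)\le\mathcal E(p_{j-1})/2$. Since $p_1>0$, this stops after finitely many steps. The fleet with $P'_j=p_j-p_{j-1}$ and $E'_j=\mathcal E(p_{j-1})$ is graded. Cutting any dispatch proportionally at the points $p_j$ and adding the pieces in $[p_{j-1},p_j]$ gives a dispatch of this fleet.

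We claim that for all $h>0$,
\begin{equation}
\sum_j\min(hP'_j,E'_j)\le\sum_i\min(h\rho P_i,4E_i).\label{eq:curves}
\end{equation}
The left side is at most $hp_j+2\mathcal E(p_j)$ for every $j\ge0$. By \eqref{eq:legendre}, it suffices to find for each $p\ge0$ a point $p_j\le\rho p$ with $\mathcal E(p_j)\le2\mathcal E(p)$. If $p$ is at least the last point, that point works. Otherwise let $p_{j-1}\le p<p_j$. If $p_j\le\rho p$, take $p_j$. If not, then $p_j>\rho p_{j-1}$, so minimality gives $\mathcal E(p_{j-1})=2\mathcal E(p_j)\le2\mathcal E(p)$, and we take $p_{j-1}$.

If the shares did not exist, separation would give $a_i,a'_i\ge0$ such that $\phi(P,E)=\min_i(a_iP+a'_iE)$ satisfies
\[
\sum_j\phi(P'_j,E'_j)>\sum_i(a_i\rho P_i+4a'_iE_i)\ge\sum_i\phi(\rho P_i,4E_i).
\]
The function $\phi(1,\cdot)$ is nonnegative, nondecreasing, concave and piecewise linear. So $\phi$ is a nonnegative combination of $P$, $E$ and functions $\min(hP,E)$. This contradicts \eqref{eq:curves} and its limiting cases $h\to0$ and $h\to\infty$. \hfill$\blacksquare$

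\subsection{Lemma~\ref{lem:bags} (Order-Preserving Lifts)}
Order the processes by their first bag, breaking ties arbitrarily. The \emph{predecessors} of $h$ are the earlier processes that share a bag with it. They all lie in the first bag of $h$, so they share a bag with each other. We construct lifts such that, for any two processes sharing a bag,
\begin{equation}
h(t)\le h'(t)\quad\Longrightarrow\quad\tilde h(t)\le\tilde h'(t).\label{eq:order}
\end{equation}
This gives $\E_t(\tilde h(t)-\tilde h'(t))^+=(h(t)-h'(t))^+$, and hence the first claim.

Proceed backward from $\tilde h(T+1)=0$, and at each time treat the processes in order. Fix an atom of $\mathcal F_t$. Among the predecessors of $h$, let $h_-$ have the largest value at time $t$ not above $h(t)$, and let $h_+$ have the smallest value not below $h(t)$. If one of them is missing, its lift is replaced by $-\infty$ or $+\infty$, respectively. On the atom, set
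\[
\tilde h(t)=\min\big\{\tilde h_+(t),\,\max\{\tilde h_-(t),\,\tilde h(t+1)+\theta\}\big\}.
\]
The space is finite and $\tilde h_-(t)\le\tilde h_+(t)$, so the intermediate value theorem gives $\theta\in\R$ with $\E_t\tilde h(t)=h(t)$. Property \eqref{eq:order} for $h$ and its predecessors follows by transitivity.

Let $d_t(h)$ be the larger of the two numbers $\E_t(\tilde h(t)-\tilde h(t+1))^\pm$. They differ by $\Delta_t(h)=|h(t)-\E_th(t+1)|$. If $\theta\ge0$, then $\tilde h(t)\ge\min\{\tilde h(t+1),\tilde h_+(t)\}$, and \eqref{eq:order} at time $t+1$ gives
\[
\E_t\big(\tilde h(t+1)-\tilde h(t)\big)^+\le\E_t\big(\tilde h(t+1)-\tilde h_+(t)\big)^+\le\E_t\big(h(t+1)-h_+(t+1)\big)^++d_t(h_+).
\]
The left side is zero if $h_+$ is missing, and the case $\theta<0$ is symmetric. Define
\[
\chi_t(Z)=\one\{Z(t)\le0\}\,\E_tZ(t+1)^++\one\{Z(t)\ge0\}\,\E_tZ(t+1)^- .
\]
Then $d_t(h)$ exceeds the largest $d_t$ of an earlier process (or zero, if there is none) by at most
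\[
\kappa_t(h)=\Delta_t(h)+\sum_{h'\text{ predecessor of }h}\chi_t(h-h').
\]
By induction, $d_t(h)$ is at most the sum of $\kappa_t$ over $h$ and all earlier processes. Applying \eqref{eq:jensen} to the positive and negative parts gives $\E\sum_t\chi_t(h-h')\le2V(h)+2V(h')$. The processes whose first bag is $\A_l$ therefore contribute at most $2|\A_l|\sum_{h'\in\A_l}V(h')$ to the sum of the quantities $\E\sum_t\kappa_t$. Finally, $\TV(\tilde h)\le2\E\sum_td_t(h)$. \hfill$\blacksquare$

\subsection{Lemma~\ref{lem:stream} (Streaming Summaries)}
\textit{Construction.} As long as all points are zero, let $S_j=0$. Afterward, let $u$ be the modulus of the first nonzero point, and use the dyadic intervals $[a2^lu,(a+1)2^lu)$ with $a,l\in\mathbb Z$. Put $q_0=0$, $q_j=w_1+\dots+w_j$ and
\[
D_j(y)=\sum_{i\le j}\frac{q_i^2-q_{i-1}^2}{q_j^2}|z_i-y|,\qquad s_j=\min_yD_j(y),\qquad R_j=\max_{i\le j}|z_i|,\qquad\xi_j(I)=\inf_{y\in I}\frac{D_j(y)}{s_j}.
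\]
The coefficients in $D_j$ form a probability vector $\pi$ with entries at least $k^{-14}$. Since $z_1=0$, we have $s_j\ge k^{-14}R_j>0$. At stage $j$, call $I$ \emph{eligible} if
\[
|I|\le R_j\qquad\text{and}\qquad|I|\le s_j\,\xi_j(I)^{9/8}/k,
\]
and give it the \emph{capacity} $q_j\,\xi_j(I)^{-1/4}/k$.

The weight of each nonzero point is stored, possibly in several parts, in intervals that contain the point. The \emph{load} of an interval is the weight stored in that interval itself, and the interval is \emph{full} if its load is at least its capacity. At stage $j$, the weight $w_j$ starts unstored at $z_j$, provided $z_j\ne0$. Visit the eligible intervals that contain a point, in decreasing order of length. If the visited interval is not full, it takes over weight that is unstored inside it or stored in a strict subinterval, until it is full or no such weight is left. Earlier weights are taken first, and parts of one weight are taken from longer intervals first.

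All sufficiently short intervals containing $z_j$ are eligible, and their capacities are bounded below. While some of $w_j$ remains unstored, each of them is full after its visit. Hence $w_j$ is stored after finitely many visits, and the stage has finitely many transfers. Let $S_j$ list zero and the endpoints of the intervals with positive load in increasing order, padded with zeros. The construction commutes with positive scaling, and all entries have modulus at most $2R_j$.

\textit{Size.} The load of an interval does not change after its visit. So, at the end of stage $j$, the parent of an interval with positive load is either eligible and full, or ineligible. We count both kinds of parents.

Let $y^*$ minimize $D_j$ and let $\mathcal T_v=\{i\le j:|z_i-y^*|>vs_j\}$, so that $\pi(\mathcal T_v)\le1/v$. Since $q_i^2-q_{i-1}^2=\int_{q_{i-1}}^{q_i}2x\,dx$, every index set satisfies $\pi(\mathcal T)\ge(w(\mathcal T)/q_j)^2$. Thus $w(\mathcal T_v)\le q_jv^{-1/2}$. With $D_j(z_i)\le s_j+|z_i-y^*|$, this gives
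\[
\sum_{i\le j}w_i\big(D_j(z_i)/s_j\big)^{1/4}\le q_j+q_j\int_0^\infty\min(1,v^{-2})\,dv=3q_j .
\]
A full interval has $\mathrm{load}(I)\,\xi_j(I)^{1/4}\ge q_j/k$, and $\xi_j(I)\le D_j(z_i)/s_j$ when $z_i\in I$. So at most $3k$ intervals are full.

An ineligible parent meets $[-R_j,R_j]$ and has length $\lambda\le2R_j$. At most two of them have $\lambda>R_j$. For the others, $1\le\xi_j(I)<(k\lambda/s_j)^{8/9}$, so $\lambda>s_j/k$. Since $D_j(y)$ is at least the distance from $y$ to the $\pi$-mean of the points, such an interval comes within $s_j(k\lambda/s_j)^{8/9}$ of that mean. There are at most $2+2k(k\lambda/s_j)^{-1/9}$ such intervals of length $\lambda$. Summing over the dyadic lengths in $(s_j/k,\,k^{14}s_j]$ gives $O(\log k+k)$. Hence $N\le Ck$ suffices.

\textit{Detours.} A point $z_i=0$ has $\ell_i=|y|$. For any other point, each part of its weight passes through nested intervals and ends in some interval $I$. If $y\notin I$, following their endpoints on the side of $y$ gives a sequence of length $|z_i-y|$. If $y\in I$, following the left endpoints gives length at most $2|I|$. With the final loads,
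\begin{equation}
\sum_iw_i(\ell_i-|z_i-y|)\le2\sum_{I\ni y}\mathrm{load}(I)\,|I|.\label{eq:detour}
\end{equation}
For $I\ni y$ with positive load, let $j=j(I)$ be the last stage at which it received weight, and define the integer $r=r(I)\ge0$ by $2^r\le\xi_j(I)<2^{r+1}$. Then
\[
\mathrm{load}(I)\le2^{-r/4}q_j/k,\qquad|I|\le2^{(r+1)/8}D_j(y)/k .
\]
The intervals containing $y$ have distinct dyadic lengths, so any family of them has total length at most twice that of its longest member. Writing $q_j=\int_0^\infty\one\{q_j>v\}\,dv$, we obtain
\[
\sum_{I\ni y:\,r(I)=r}\mathrm{load}(I)\,|I|\le4k^{-2}2^{-r/8}\int_0^{q_m}\max_{j:\,q_j>v}D_j(y)\,dv .
\]
For $q_j>v$ we have $D_j(y)\le\sum_i2w_iq_i|z_i-y|/\max(v,q_i)^2$, and $\int_0^\infty\max(v,q_i)^{-2}dv=2/q_i$. The integral is thus at most $4\sum_iw_i|z_i-y|$. Summing over $r$ and using \eqref{eq:detour} completes the proof. \hfill$\blacksquare$

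\subsection{Lemma~\ref{lem:freeze} (Freezing)}
Let $X=(|Y|,G)$, so that $|X|=|(Y,G)|$ and $V(X)\le W(Y)+V(G)$. We define adapted unit vectors $\vartheta(t)$. Let $\vartheta(1)=X(1)/|X(1)|$, or $(1,0,\dots,0)$ if $X(1)=0$. Keep $\vartheta(t+1)=\vartheta(t)$ if
\[
\big|X(t+1)-|X(t+1)|\,\vartheta(t)\big|\le\gamma^2|X(t+1)|,
\]
and otherwise \emph{switch} to $\vartheta(t+1)=X(t+1)/|X(t+1)|$. At a switch, $\langle\vartheta(t+1)-\vartheta(t),X(t+1)\rangle\ge\gamma^4|X(t+1)|/2$. Summation by parts gives
\[
\E\sum_t\langle\vartheta(t+1)-\vartheta(t),X(t+1)\rangle=\E\sum_t\langle\vartheta(t),X(t)-\E_tX(t+1)\rangle-\E|X(1)|\le V(X),
\]
and so
\begin{equation}
\E\sum_t|X(t+1)|\,\one\{\text{switch at }t+1\}\le2\gamma^{-4}V(X).\label{eq:switch}
\end{equation}
For a unit vector $\vartheta=(a,b)$ with $a\in\R$, put
\[
\Psi_\vartheta(Y,G)=\begin{cases}(Y,\,|Y|\,b/a),&a>\gamma,\\(0,\,|X|\,b),&a\le\gamma,\end{cases}
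\]
and let $Y'(t)=\Psi_{\vartheta(t)}(Y(t),G(t))$. Part (a) is immediate. At every time, both $\big||Y|-a|X|\big|$ and $\big|G-|X|b\big|$ are at most $\gamma^2|X|$. If $a>\gamma$, then $\big||Y|/a-|X|\big|\le\gamma|X|$. If $a\le\gamma$, then $|Y|\le2\gamma|X|$. This proves (b).

For (c), let $F$ be homogeneous with $|F(y)|\le|y|$. If $a>\gamma$, then $F\circ\Psi_\vartheta$ is a homogeneous function of $Y$ alone, bounded by $|Y|/\gamma$. If $a\le\gamma$, it equals $F(0,b)|X|$. In both cases it is bounded by $|X|/\gamma$. In each term of $W(Y')$, replace $\vartheta(t+1)$ by $\vartheta(t)$ and bound the total error by \eqref{eq:switch}. This gives
\[
W(Y')\le\gamma^{-1}W(Y)+V(|X|)+4\gamma^{-5}V(X),
\]
and $V(|X|)\le2V(X)$ by \eqref{eq:jensen}. \hfill$\blacksquare$

\subsection{Proposition~\ref{prop:lift} (Simultaneous Lifting)}
Put $\gamma=k^{-23}$, $\Lambda=7\gamma^{-5}$ and $L=\lceil2\log_2(k^8\Lambda^2)\rceil\le Ck$. Write $V_i=V(g_i)$ and $U_j=\sum_{i\le j}2^{(j-i)/2}V_i$.

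\textit{Segments and summaries.} The \emph{segments} are the nonempty sets $I_\sigma=\{i:k^{4\sigma}<p_i\le k^{4\sigma+4}\}$, $\sigma\in\mathbb Z$, and $P(I_\sigma)$ is the total power of $I_\sigma$. By \eqref{eq:graded},
\begin{equation}
P_i\ge p_i/(2k^2),\qquad\text{so that}\qquad P_i\ge k^{-7}P(I_\sigma)\ \text{ for }i\in I_\sigma,\qquad|I_\sigma|\le k^7.\label{eq:weights}
\end{equation}
Thus Lemma~\ref{lem:stream} applies to each segment with the weights $P_i$.

Fix a segment with first index $o$, and put $z_i=g_i-g_o$. Cut the segment into consecutive blocks $B_1,\dots,B_r$ of $L$ indices, the last possibly shorter, and let $\nu_b$ be the last index of $B_b$. Starting from the empty vector $Y^0$, apply Lemma~\ref{lem:freeze} to $Y^{b-1}$ and $(z_i)_{i\in B_b}$ to obtain $Y^b$. The first coordinate of $Y^b$ is zero. The \emph{summary} of $B_b$ consists of the $N$ processes obtained by adding $g_o$ to the entries of $S_{\nu_b-o+1}(Y^b)$.

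A process $h$ of this summary has $V(h)\le V_o+2W(Y^b)$, and Lemma~\ref{lem:freeze}(c) gives
\[
W(Y^b)\le\sum_{b'\le b}\Lambda^{b-b'+1}\sum_{i\in B_{b'}}(V_i+V_o).
\]
For $i\in B_{b'}$ we have $\nu_b-i\ge(b-b'-1)^+L$, so $\Lambda^{b-b'+1}\le\Lambda^22^{(\nu_b-i)/2}$. By \eqref{eq:weights} and the choice of $L$,
\begin{equation}
V(h)\le Ck^7\Lambda^2U_{\nu_b}\le CU_j/k\qquad\text{whenever }\nu_b+L\le j\le n.\label{eq:cheap}
\end{equation}

\textit{Bags.} Let $i_\sigma$ be the first index with $p_i>k^{4\sigma+8}$, or $n+1$ if there is none. Define bags $\A_1,\dots,\A_{n+2L}$ as follows.
\begin{itemize}
\item The price $g_i$ lies in bags $i,\dots,i+2L$, and $f$ lies in all bags with index above $n$.
\item For $b<r$, the summary of $B_b$ lies in bags $\nu_b+L,\dots,\nu_{b+1}+L$.
\item The summary of the last block $B_r$ of $I_\sigma$ lies in bags $\nu_r+L,\dots,j_\sigma$, where $j_\sigma=\max(\nu_r+L,i_\sigma)$.
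\end{itemize}
Take the lifts of Lemma~\ref{lem:bags} for these bags.

\textit{Energy bound.} A bag $\A_j$ with $j\le n$ contains at most five summaries. At most two belong to blocks with $b<r$, because the ranges $[\nu_b,\nu_{b+1}]$ overlap only at endpoints. At most one belongs to a last block with $j=\nu_r+L$. Any other last block has $k^{4\sigma}<p_{j-1}\le k^{4\sigma+8}$, which allows two values of $\sigma$. Hence $|\A_j|\le2L+1+5N\le Ck$, and \eqref{eq:cheap} gives $\sum_{h\in\A_j}V(h)\le CU_j$. By Lemma~\ref{lem:bags},
\[
\TV(\tilde g_i)\le Ck\sum_{j\le i}U_j\le CkU_i .
\]
Since $E_i\le2^{-(i-l)}E_l$ for $l\le i$, we have $\sum_iE_iU_i\le C\sum_lE_lV_l$. This proves \eqref{eq:energy}.

\textit{Power bound.} Fix $t$ and an atom of $\mathcal F_t$, and omit $t$ from the notation. By Lemma~\ref{lem:bags} and the triangle inequality, $\E_t|\tilde h-\tilde h'|$ is at most the length of the values along any chain of processes from $h$ to $h'$ in which neighbors share a bag.

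Fix a segment $I_\sigma$. Let $f'=g_{j_\sigma}$ if $j_\sigma\le n$ and $f'=f$ otherwise, and put $A'=\sum_{i\in I_\sigma}P_i|g_i-f'|$. Let $\bar z=Y^r$, indexed by $I_\sigma$. Iterating Lemma~\ref{lem:freeze}(b) gives $|\bar z-z|\le[(1+3\gamma)^r-1]|z|\le6\gamma k^7|z|$. By \eqref{eq:weights}, $|z|\le k^7\sum_{i\in I_\sigma}|g_i-f'|\le k^{14}A'/P(I_\sigma)$. Therefore
\begin{equation}
\sum_{i\in I_\sigma}P_i|\bar z_i-z_i|\le6k^{-2}A'.\label{eq:frozen}
\end{equation}
By Lemma~\ref{lem:freeze}(a), the part of $\bar z$ up to block $b$ equals $Y^b$ or $0$. In both cases, every entry of $S_{\nu_b-o+1}$ at this part is an entry of $S_{\nu_b-o+1}(Y^b)$, because the latter has a zero entry.

Apply Lemma~\ref{lem:stream} to $\bar z$ and $y=f'-g_o$. In each sequence, keep only those intermediate terms that belong to block ends, which does not increase the length. Then replace $\bar z_i$ by $z_i$ and add $g_o$ to every term. The result is a chain from $g_i$ through the summaries of its own block and of the later blocks of $I_\sigma$ to $f'$, and neighbors in it share a bag. With \eqref{eq:frozen},
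\[
\sum_{i\in I_\sigma}P_i\,\E_t|\tilde g_i-\tilde f'|\le(1+Ck^{-2})A'.
\]
Put $\rho_\sigma=\sum_{i_\sigma\le j\le n}|g_j-f|$. Then $|f'-f|\le\rho_\sigma$. Also $\E_t|\tilde f'-\tilde f|\le2\rho_\sigma$, by the chain $g_{j_\sigma},\dots,g_n,f$ when $j_\sigma\le n$. Hence
\[
\sum_{i\in I_\sigma}P_i\,\E_t|\tilde g_i-\tilde f|\le(1+Ck^{-2})\sum_{i\in I_\sigma}P_i|g_i-f|+CP(I_\sigma)\rho_\sigma .
\]
For fixed $j\le n$, the segments with $i_\sigma\le j$ have total power at most $k^{-4}p_j\le2k^{-2}P_j$. So $\sum_\sigma P(I_\sigma)\rho_\sigma\le2k^{-2}\sum_jP_j|g_j-f|$, and summing over $\sigma$ proves \eqref{eq:power}. \hfill$\blacksquare$

\subsection{Proposition~\ref{prop:hard} (Hard Fleets)}
Suppose that such a policy exists, and write $\bm x$ and $\bm u$ for its states and increments. We build a signal in response to the policy, together with a dispatch $\bm x^*$ on the original fleet. Put $B=n(n+1)/2$.

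\textit{Games.} A game lasts $H$ periods, numbered locally, and uses levels $y_t\in\{0,\dots,n\}$ with $y_0=y_1=0$. Its signal is
\[
e_t=2y_t-n+2(y_t-y_{t-1}).
\]
For $1\le t<H$, the next level is $y_{t+1}=y_t\pm1$. It moves up from $0$ and down from $n$, and otherwise moves up exactly when $x_0(t)\ge y_t-n/2$. Put $y_{H+1}=y_H$. In $\bm x^*$, unit $i\ge1$ has increment $+1$ in period $t$ if $i\le y_{t+1}$ and $-1$ otherwise, and $x_0^*(t)=-2(y_{t+1}-y_t)$. These increments sum to $e_t$. Unit $0$ respects its limits, and it starts and ends the game at zero.

\textit{Rounds.} A round of order $0$ is a game. For $1\le l\le n$, a round of order $l$ consists of $M$ rounds of order $l-1$ followed by a \emph{correction}. In the correction, $\bm x^*$ leaves units $0,\dots,l-1$ idle and runs units $l,\dots,n$ at full power in a common direction $s=\pm1$, until unit $l$ is back where it began the round. The signal is then $s(n-l+1)$. The whole signal repeats rounds of order $n$ forever.

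Let $a_i$ be the total increment of $x_i^*$ over the games of a given round, so that $a_1\ge\dots\ge a_n$. The correction that ends a round of order $1$ lasts $|a_1|$ periods. The one that ends a round of order $l\ge2$ lasts $a_{l-1}-a_l$ periods, since the earlier corrections in that round moved units $l-1$ and $l$ equally and returned unit $l-1$ to its start. In a round of order $l$, the games thus take $M^lH$ periods, the corrections of order $1$ at most $M^lH$, and the other corrections $a_1-a_l\le2M^lH$. The round lasts at most $4M^lH=E_l$ periods. Unit $l$ starts each such round at zero and is idle outside these rounds, so $\bm x^*$ is a dispatch. The policy must therefore serve the signal, and in particular $|x_0|\le2K<n/2$.

\textit{Gain in a game.} Let $Q=\sum_{i=1}^ni(x_i-x_i^*)$ and
\[
q(y)=y(y+1)-B=y(2y-n)-\sum_{i=1}^n|i-y| .
\]
In period $t$, the sum $\sum_iix_i^*$ increases by $q(y_{t+1})$. For the policy, $\sum_{i\ge1}iu_i=\sum_{i\ge1}(i-y_t)u_i+y_t(e_t-u_0)$, with $|u_i|\le1+\eps$ for $i\ge1$ and $\sum_{i\ge1}|i-y_t|\le B$. So $Q$ increases by at least
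\[
q(y_t)-q(y_{t+1})+2y_t(y_t-y_{t-1})-y_tu_0(t)-\eps B .
\]
Over the game, the first three terms sum to $H-1-y_H$. The rule for $y_{t+1}$ and the bound $|x_0|<n/2$ give $(x_0(t)-y_t+n/2)(y_{t+1}-y_t)\ge0$. Summation by parts then yields
\[
-\sum_{t=1}^Hy_tu_0(t)\ge\sum_{t=1}^{H-1}\Big(y_t-\frac n2\Big)(y_{t+1}-y_t)-y_Hx_0(H)\ge-\frac{H-1}2-\frac{n^2}8-\frac{n^2}2 .
\]
Hence each game increases $Q$ by at least $H/2-3n^2-\eps BH$.

\textit{Loss in a correction.} Let a correction of order $l$ last $\tau$ periods, and let $\delta_i$ be the change of $x_i-x_i^*$ during it. Then $\sum_{i=0}^n\delta_i=0$, $s\delta_i\le\eps\tau$ for $i\ge l$, and $|\delta_i|\le2KE_i$ for $i<l$. Take $y=n$ if $s=1$ and $y=0$ if $s=-1$. For $M\ge2$, the change of $Q$ is
\[
\sum_{i=0}^n(i-y)\delta_i\ge-\eps B\tau-2nK\sum_{i<l}E_i\ge-\eps B\tau-16nKM^{l-1}H .
\]

A round of order $n$ has $M^n$ games, $M^{n-l}$ corrections of order $l$ and at most $4M^nH$ periods. It therefore increases $Q$ by at least
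\[
M^nH\Big[\frac12-2\eps n(n+1)-\frac{3n^2}H-\frac{16n^2K}M\Big],
\]
which is positive for large $H$ and $M$. Then $Q$ is unbounded, which contradicts the energy limits. The policy's power limit on unit $0$ was not used. \hfill$\blacksquare$

\subsection{Theorem~\ref{thm:main} (Square-Root Law)}
\textit{(i)} First take a graded fleet and a finite set $\Omega$ of signals of length $T$, each with a dispatch $\bm x^*$. Give $\Omega$ the uniform law and the filtration generated by $e$. Let $\rho=1+Ck^{-2}$ and $K=Ck$ be the factors in Proposition~\ref{prop:lift}. On the space of adapted processes, with inner product $\E\sum_tf(t)u(t)$, let $\mathcal B_i$ be the set of $u$ with $|u(t)|\le\rho P_i$ whose partial sums satisfy $|x(t)|\le KE_i$.

The power constraint alone has the support function $\rho P_i\,\E\sum_t|f(t)|$. The energy constraint alone has the support function $KE_iV(f)$, because $\E\sum_tf(t)u(t)=\E\sum_tx(t)[f(t)-\E_tf(t+1)]$. For closed convex sets with a common interior point, the support function of the intersection is the infimal convolution of their support functions, and the infimum is attained~\cite[Cor.~16.4.1]{rock}. So if $e\notin\sum_i\mathcal B_i$, strict separation gives adapted $f$ and $g_i$ with
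\begin{equation}
\E\sum_tf(t)e_t>\rho\sum_iP_i\,\E\sum_t|f(t)-g_i(t)|+K\sum_iE_iV(g_i).\label{eq:sep}
\end{equation}
Take the lifts of Proposition~\ref{prop:lift}. Since $e$ is adapted and equals $\sum_iu_i^*$, summation by parts gives
\begin{align*}
\E\sum_tf(t)e_t=\E\sum_t\tilde f(t)e_t&=\sum_i\E\sum_t\Big\{[\tilde f(t)-\tilde g_i(t)]u_i^*(t)+[\tilde g_i(t)-\tilde g_i(t+1)]x_i^*(t)\Big\}\\
&\le\sum_iP_i\,\E\sum_t|\tilde f(t)-\tilde g_i(t)|+\sum_iE_i\TV(\tilde g_i).
\end{align*}
By \eqref{eq:power} and \eqref{eq:energy}, this contradicts \eqref{eq:sep}. Hence $\Omega$ has a causal dispatch on $(\rho\bm P,K\bm E)$. By Lemma~\ref{lem:grade}, the same holds for every fleet, with a larger $C$. Here an infinite $E_i$ is first replaced by $TP_i$, which does not affect the first $T$ periods.

To pass to all signals, let $\delta=\min(k^{-2}P_1,E_1)$. Round each partial sum $e_1+\dots+e_t$ down to a multiple of $\delta$, leaving a remainder $r_t\in[0,\delta)$. If $e\in\U(\bm P,\bm E)$, the signal with the rounded partial sums lies in $\U((1+k^{-2})\bm P,2\bm E)$, as one sees by subtracting $r_t$ from the state of unit $1$. For each $T$ there are finitely many rounded prefixes of length $T$, so they have a causal dispatch with the factors above. At any fixed prefix, the power limits bound the states uniformly in $T$. A diagonal subsequence therefore converges at all rounded prefixes, and the limit satisfies all constraints. Add $r_t$ back to unit $1$, and use the zero state at all other prefixes. This is a Borel policy that serves $\U(\bm P,\bm E)$ on $((1+Ck^{-2})\bm P,Ck\bm E)$. Choose $k=\max(2,\lceil\sqrt{C/\eps}\,\rceil)$.

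\textit{(ii)} If $K<1$, a single unit with $P=E=1$ is an example. Let $K\ge1$, so that $\eps<1/121$, and let $n$ be the largest integer with $4\eps n(n+1)<1$. Then $n<\eps^{-1/2}$ and $n+\frac32>\frac12\eps^{-1/2}>\frac{11}2K$, so $n>4K$. Choose $K'\in(K,n/4)$ and take the fleet of Proposition~\ref{prop:hard} for $K'$. This settles $w=0$.

For $w>0$, multiply its headrooms by an integer $R>w$. Repeating each term of $e\in\U(\bm P,\bm E)$ $R$ times gives a signal of $\U(\bm P,R\bm E)$. Suppose that a policy with look-ahead $w$ serves all these signals on $((1+\eps)\bm P,KR\bm E)$, with states $\bm x^R$. For $t\ge1$, put $\bm x(t)=\bm x^R(Rt-w)/R$ and add $we_t/R$ to unit $0$. These states depend only on $e_1,\dots,e_t$, sum to $e_1+\dots+e_t$, and respect the power limits $1+\eps$ of units $1,\dots,n$. Since $|e_t|\le n+4$, they respect the headrooms $K'\bm E$ when $R$ is large. This contradicts Proposition~\ref{prop:hard}. \hfill$\blacksquare$

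\subsection{Theorem~\ref{thm:cost} (Value of Foresight)}
\textit{(i)} The enlarged fleet of Theorem~\ref{thm:main}(i) costs at most $(1+\eps+C\eps^{-1/2}\beta)J$. Take $\eps=\beta^{2/3}$. The policy succeeds whenever $e\in\U(\bm P,\bm E)$, whatever the law of $e$.

\textit{(ii)} Take the fleet of Proposition~\ref{prop:hard} with $n\ge16$, $K=n/8$ and $\eps=1/[5n(n+1)]$. The vectors of finite limits on which one policy serves $\U(\bm P,\bm E)$ form a nonempty set that is closed under increasing the limits. This set is convex, because policies can be averaged, and it does not contain $((1+\eps)\bm P,K\bm E)$. Separation gives nonnegative prices, not all zero, at which each of its members costs at least
\[
\big[1+\eps(1-\beta)+(K-1)\beta\big]J\ge(1+\eps+K\beta/3)J .
\]
Here $J>0$, since all limits are positive. Also $\beta>0$, since otherwise Theorem~\ref{thm:main}(i) with margin $\eps/2$ would give a cheaper member. As $\eps K^2\ge c$, we have $\eps+K\beta/3\ge\eps^{1/3}(K\beta/3)^{2/3}\ge c\beta^{2/3}$. Finally, part (i) forces $K\beta/3\le C\beta^{2/3}$, so $\beta\to0$ as $n\to\infty$. \hfill$\blacksquare$

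\end{document}
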